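\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tS}{\tilde S}
\newcommand{\plog}{\operatorname{polylog}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Tensor Estimation Below the Connectivity Threshold\\ via Iterated Similarities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each entry of a low rank $n\times n\times n$ tensor is observed, with noise, with probability $p$. Similarity based collaborative filtering compares coordinates along paths in the graph of the flattened tensor, and the connectivity of this graph has been offered as an explanation of the $n^{3/2}$ sample barrier. We ask what happens when the similarities are fed back, so that two entries are compared whenever their other coordinates are similar, and not only when they are equal. Let $\gamma\propto p^2n^3$ be the signal to noise ratio, scaled so that the Kesten--Stigum threshold of the flattened tensor is $\gamma=1$. We prove that for every $\gamma>4/27$, feedback recovers the tensor in time nearly linear in the number of observations, with maximum entrywise error $O(n^{-1/4}\sqrt{\log n})$. This includes densities at which the graph does not even have a giant component. The constant is exact for this approach: below $4/27$, no weighting of the iterated comparisons is informative. The transition is abrupt. As $p^2n^3$ crosses $4/27$, the fraction of pairs that feedback can ever compare jumps from $O(1/n)$ to $1$. For order $d$ the saving in samples over flattening is exponential in $d$, and for larger running times we identify the threshold as the growth constant of an explicit class of hypergraphs.
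\end{abstract}

\section{Introduction}

Tensor estimation asks for all entries of a structured multiway array, given noisy values of a few of them. A standard example is a table of ratings indexed by user, product and time. Collaborative filtering approaches the problem by finding coordinates that behave alike. If the entries $(u,b,c)$ and $(v,b,c)$ are both observed, they say something about how the users $u$ and $v$ compare, and chains of such comparisons relate distant users. Shah and Yu \cite{SY} showed that this gives entrywise consistent estimates from $n^{3/2+\kappa}$ observations, for any $\kappa>0$. They also pointed out that $n^{3/2}$, the conjectured limit for efficient algorithms \cite{BM}, is the order at which the graph of comparisons becomes connected, and that their similarities are unavailable between different components.

That argument requires the two entries to involve the same product and the same time. But products and times have similarities of their own, computed in the same way. Once $b$ has been compared with $b'$, and $c$ with $c'$, the entries $(u,b,c)$ and $(v,b',c')$ compare $u$ with $v$. Each new comparison in one mode thus creates new comparisons in the other two.

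In this work we ask whether this feedback changes what can be learned. We show that it does, and we determine exactly when. Under the conjecture of \cite{BM} the exponent $3/2$ cannot be improved, and the effect appears in the window where $p^2n^3$ is a constant. There the graph of comparisons has bounded average degree, and a positive fraction of the coordinates have no comparison at all. Feedback nevertheless gives an accurate estimate of every entry.

\subsection{Related Literature}

Many polynomial time methods succeed with $n^{3/2}\plog n$ observations \cite{JO,BM,MS}. Some attain the minimax mean squared error \cite{XYZ}, some have entrywise guarantees \cite{CLPC}, and some run in nearly linear time \cite{LM}. The closest work to ours is that of Stephan and Zhu \cite{SZ}. Their non-backtracking operator on the flattened tensor needs only a constant multiple of $n^{3/2}$ observations, and returns vectors correlated with the factors above a Kesten--Stigum type threshold. To our knowledge this is the best threshold proved for a method of nearly linear cost in the asymmetric noisy model that we study. Luo, Ma, Stephan and Zhu \cite{LMSZ} also trace the barrier to the connectivity of the same graph, and avoid it by changing the sampling design. We keep uniform sampling.

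Spending more time lowers the threshold. For Gaussian tensor PCA, the Kikuchi hierarchy \cite{WEM} reaches any constant multiple of the spectral threshold in polynomial time \cite{KX}, and so does the algorithm of Li \cite{Li}, which counts chains of small hypergraphs by color coding. The exponent of the running time grows as the constant falls. We use Li's device of chaining blocks, and we do not claim the existence of such a tradeoff as new. Our concern is the exact threshold at a given cost, above all at the cost of reading the input.

The principle that objects are similar when they are related to similar objects is that of SimRank \cite{JW}. The patterns that it generates here are the melonic graphs of random tensor theory, whose enumeration by trees is known \cite{BGRR}. Graph invariants are applied to tensor PCA in \cite{OTR,KMW}. Thresholds determined by the growth rate of a family of subgraphs appear in \cite{HS,MWXY}. Without noise, our feedback is congruence closure on a random hypergraph. The graph formed in its first round has been used to show that random triangular groups collapse \cite{ALS}, and a different closure process with an abrupt transition is analyzed in \cite{KPS}.

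\subsection{Contribution}

We answer three questions.
\begin{itemize}
\item[1.] Does similarity based estimation need the graph of the flattened tensor to be connected, or at least to have a giant component?
\item[2.] Can the Kesten--Stigum threshold of the flattened tensor be beaten in nearly linear time?
\item[3.] At what density does feeding back the similarities stop working?
\end{itemize}
The answer to the first is no. The graph acquires a giant component at $p^2n^3=1$, but feedback compares all pairs as soon as $p^2n^3>4/27$. The answer to the second is yes. For order three we need fewer samples by the factor $\sqrt{27/4}\approx2.6$, and for order $d$ by at least $2^{(d-3)/2}$. Moreover, we obtain vanishing error in every entry at any fixed distance above our threshold, where \cite{SZ} gives partial correlation above theirs. For the third, we prove two converses for order three. One covers all weightings of the iterated comparisons at any noise level. The other covers the entire closure process, including derivations that reuse observations.

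The analysis of the algorithm is short because it never bounds the spectrum of the iterated similarity matrix. We control only its Frobenius norm and its correlation with the factors. One more round of feedback, on a small fresh sample, converts these into a spectral bound (Lemma~\ref{lem:spectral}).

\section{Preliminaries}

Fix an order $d\ge3$ and disjoint sets $V_1,\dots,V_d$ of $n$ coordinates each, called modes. An entry is a tuple $e=(e_1,\dots,e_d)\in V_1\times\dots\times V_d$. For a tensor $X$, let $X_{(i)}$ be its $n\times n^{d-1}$ flattening along mode $i$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator norm, the Frobenius norm and the largest absolute entry. With high probability (w.h.p.) means with probability $1-o(1)$.

A \emph{pattern} is a finite $d$-partite hypergraph. It has abstract coordinates, each assigned to a mode, and entries, each made of one coordinate of every mode. The degree of a coordinate is the number of entries containing it. A \emph{diagram} of size $k\ge1$ in mode $i$ is a connected pattern with $2k$ entries in which two marked coordinates of mode $i$, the source and the sink, have degree one, and all others have degree two. It has $dk+1$ coordinates. The diagram of size $0$ is a single coordinate. Diagrams are taken up to isomorphisms preserving modes and marks. They have no nontrivial automorphisms, since every entry is located by a sequence of modes followed from the source.

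Two diagrams are \emph{concatenated} by identifying the sink of the first with the source of the second. Given their sizes, the two parts can be recovered. Indeed, the coordinates that separate source from sink have strictly nested source sides, so each is determined by the number of entries on that side.

The \emph{boundary} $\partial A$ of a set $A$ of entries consists of the coordinates that lie in exactly one entry of $A$. For a nonempty set of entries of a diagram, connectedness and a count of degrees give
\begin{equation}\label{eq:parity}
\partial A\neq\emptyset,\qquad |\{x\in\partial A: x\text{ has mode }i\}|\equiv|A|\pmod 2\quad\text{for every }i.
\end{equation}
A \emph{plan} builds the entry set of a diagram from single entries by repeatedly taking the union of two disjoint sets. The \emph{width} of the diagram is the least $w$ for which some plan has $|\partial A|\le w$ for every set $A$ that it uses. This is the carving width \cite{ST}, with the two marks counted. Let $N_k$ be the number of diagrams of size $k$ and width at most $w$ in a given mode, where $w\ge d$. Concatenation gives $N_{k+l}\ge N_kN_l$, so
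\[
g_{d,w}:=\sup_{k\ge1}N_k^{1/k}=\lim_{k\to\infty}N_k^{1/k}.
\]
This is finite, as a plan is a binary tree with boundedly many choices at each node.

Feedback generates the \emph{melonic} diagrams. The diagram of size $0$ is melonic. A \emph{link} in mode $i$ consists of two entries $e,e'$, with source $e_i$ and sink $e_i'$, and of a melonic diagram from $e_l$ to $e_l'$ for each $l\ne i$. A link followed by a melonic diagram is melonic. Put
\[
\alpha_d^*=\frac{(d-1)^{d-1}}{d^d},\qquad\text{so that}\qquad\alpha_3^*=\frac4{27}.
\]

\begin{proposition}\label{prop:count}
\begin{itemize}
\item[(a)] Melonic diagrams of size $k\ge1$ have width $d$ and are in bijection with $d$-ary trees on $k$ nodes. Their number grows at the exponential rate $1/\alpha_d^*$.
\item[(b)] For $d=3$, every diagram of width $3$ is melonic. Hence $g_{3,3}=27/4$.
\item[(c)] We have $g_{d,d}\ge\max(1/\alpha_d^*,2^{d-3})$, and $g_{d,w}\to\infty$ as $w\to\infty$.
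\end{itemize}
\end{proposition}
The proof is in the Appendix.

\section{Problem Statement and Model}

Each coordinate $u$ has an independent latent variable $\theta_u\sim U[0,1]$, and the unknown tensor is $F(e)=f(\theta_e)$, where $\theta_e=(\theta_{e_1},\dots,\theta_{e_d})$. Each entry belongs to the observed set $\Omega$ with probability $p$, independently of everything else. Given $\theta$ and $\Omega$, the values $M(e)\in[-1,1]$ for $e\in\Omega$ are independent with means $F(e)$. We set $M(e)=0$ for $e\notin\Omega$. The goal is an estimate $\hat F$ with small maximum entrywise error $\|\hat F-F\|_{\max}$. Throughout,
\[
\alpha=p^2n^d
\]
is a fixed positive constant, so about $\sqrt\alpha\,n^{d/2}$ entries are observed.

\subsection{Finite spectrum}
We assume that
\[
f(x_1,\dots,x_d)=\sum_{j=1}^r\lambda_j\prod_{i=1}^dq_{ij}(x_i),\qquad\lambda_1\ge\dots\ge\lambda_r>0,
\]
where for each $i$ the functions $q_{i1},\dots,q_{ir}$ are orthonormal in $L^2[0,1]$ and bounded by $B$. Let $Q_i$ be the $n\times r$ matrix with entries $q_{ij}(\theta_u)$, $u\in V_i$, and let $\Lambda=\diag(\lambda_j)$. The function $f$ does not depend on $n$, and implied constants may depend on all fixed parameters.

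Let $s:[0,1]^d\to[0,1]$ be a fixed function with $\E[M(e)^2\mid\theta,\Omega]\le s(\theta_e)$. Any split of the modes into two nonempty groups makes $s$ the kernel of an operator between $L^2$ spaces. Let $\rho$ be the largest norm of these operators. The signal to noise ratio is
\begin{equation}\label{eq:gamma}
\gamma=\frac{\alpha\lambda_r^4}{\rho^2}.
\end{equation}
One may always take $s\equiv1$ and $\rho=1$. The basic example is the \emph{sign model}, or noisy XOR. There $F(e)=\lambda x_{e_1}\cdots x_{e_d}$ for independent uniform signs $x_u$, the observed values are $\pm1$, and $\gamma=\alpha\lambda^4$.

\subsection{Comparison of Assumptions with Literature}
This is the finite spectrum model of \cite{SY}, with a separate set of coordinates for each mode and without the Lipschitz assumption. Apart from a condition on the largest entry, the threshold of \cite{SZ} is $\alpha\lambda_r^4>\rho^2$, with $\rho$ computed for the flattening in use. It is therefore $\gamma>1$ whenever the flattenings of $s$ have equal norms, as they do for $\pm1$ observations. Our comparisons with flattening refer to this case.

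\section{Algorithm}

We start with a heuristic for the noiseless sign model with $d=3$. Two entries $(u,b,c)$ and $(v,b,c)$ reveal $x_ux_v$, and $u$ takes part in about $\alpha$ such comparisons. For $\alpha<1$, chaining them relates $u$ to only $1/(1-\alpha)$ coordinates on average, itself included.

Now suppose that a typical coordinate has been related to $\chi$ coordinates. The entry $(u,b,c)$ can then be compared with entries in $\chi^2$ columns instead of one. So $u$ takes part in $\alpha\chi^2$ comparisons, and the process can come to rest only if
\begin{equation}\label{eq:fixed}
\chi=\frac1{1-\alpha\chi^2},\qquad\text{that is,}\qquad\chi=1+\alpha\chi^3.
\end{equation}
This has a positive solution exactly when $\alpha\le4/27$. At the critical value $\chi$ is only $3/2$, and beyond it there is no resting point.

With noise, each derivation of a comparison is a melonic diagram, and the product of the values on it is a weak estimate of $x_ux_v$. A fixed diagram of size $k$ contributes $\gamma^k$ to the signal to noise ratio. There is one path of each size, but there are about $(27/4)^k$ melonic diagrams. The algorithm adds them up.

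\subsection{Formal Description}

A \emph{placement} of a pattern is an injective map of its coordinates into $V_1\cup\dots\cup V_d$ that preserves modes. Its \emph{weight} is the product of $M$ over the images of the entries. It is a \emph{copy} if all these images are observed.

Fix $w\ge d$ with $\gamma g_{d,w}>1$. Choose constants $\delta\in(0,1/3)$ and $k_0$ with $N_{k_0}\big((1-3\delta)^2\gamma\big)^{k_0}>1$. Let $h=\lceil C_0\log\log n\rceil$ for a large constant $C_0$, and let $k=hk_0$. In each mode let $\cD$ be the set of concatenations of $h$ diagrams of size $k_0$ and width at most $w$. Its members have width at most $w$, and $N:=|\cD|=N_{k_0}^h$ is polylogarithmic in $n$.

\medskip\noindent{\bf Step 1: Sample splitting.}
Assign each observation independently to one of four tensors $M^1,\dots,M^4$, with probabilities $\delta_1=1-3\delta$ and $\delta_2=\delta_3=\delta_4=\delta$. Define $p_a\sim\delta_ap$ by $p_a/(1-p_a)=\delta_ap/(1-p)$.

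\medskip\noindent{\bf Step 2: Iterating the similarities.}
For each mode $i$ and $u,v\in V_i$, let $S_i(u,v)$ be the total weight of the copies in $M^1$ of diagrams of $\cD$ with source $u$ and sink $v$. Section~\ref{sec:time} describes how to list these copies.

\medskip\noindent{\bf Step 3: Trimming.}
Obtain $\tS_i$ from $S_i$ by setting to zero all entries larger than $\|S_i\|_F/\sqrt n$ in absolute value, and all rows and columns in which $S_i$ has more than $n^{1/(10d)}$ nonzero entries.

\medskip\noindent{\bf Step 4: One more round on fresh data.}
Form the sparse $n\times n$ matrix
\[
T_i=M^2_{(i)}\Big(\bigotimes_{l\ne i}\tS_l\Big)\big(M^3_{(i)}\big)^T.
\]
Approximate its top $r$ left singular vectors by $O(\log n)$ steps of subspace iteration from a Gaussian start, giving an $n\times r$ matrix $U_i$ with orthonormal columns. Let $G_i$ be $\sqrt n\,U_i$ with the rows of norm above $4r^{3/2}B$ set to zero.

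\medskip\noindent{\bf Step 5: Averaging to produce the estimate.}
With $^+$ denoting the pseudoinverse, set
\[
Y_i=\frac{1}{p_4n^{d-1}}M^4_{(i)}\bigotimes_{l\ne i}G_l,\qquad
R_i=Y_i\Big(\frac1nG_i^TY_i\Big)^+,\qquad
\hat F_{(1)}=Y_1(R_2\otimes\dots\otimes R_d)^T.
\]
The estimate is returned in this factored form, from which any entry is computed in constant time.

\subsection{Difference between tensor and matrix setting}

For a matrix, feedback relates no new pairs. If the columns $b$ and $b'$ are connected, then the entries $(u,b)$ and $(v,b')$ already put $u$ and $v$ in one component. For a tensor, the columns $(b,c)$ and $(b',c')$ of the flattening typically lie in different components even when $b$ is related to $b'$ and $c$ to $c'$. Flattening forgets that columns are tuples, and feedback uses this information.

\section{Main Result}

\subsection{Estimation in nearly linear time}

\begin{theorem}\label{thm:main}
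Let $d=3$ and $\gamma>4/27$. W.h.p.\ the algorithm with $w=3$ uses $n^{3/2}\plog n$ arithmetic operations and
\[
\|\hat F-F\|_{\max}=O\big(n^{-1/4}\sqrt{\log n}\big).
\]
\end{theorem}

In the sign model, $0.385\,n^{3/2}/\lambda^2$ observations therefore suffice, against $n^{3/2}/\lambda^2$ for flattening. If $\lambda^4>4/27$, the theorem covers densities $\alpha<1$, at which the graph of \cite{SY} has no giant component. The square of the error bound is within a logarithmic factor of $1/(pn^2)$, the minimax mean squared error at constant noise level \cite{XYZ}.

\subsection{General order and running time}

Theorem~\ref{thm:main} is the case $d=w=3$ of the following result.

\begin{theorem}\label{thm:general}
Let $w\ge d\ge3$ and $\gamma>1/g_{d,w}$. W.h.p.\ the algorithm uses $n^{w/2}\plog n$ arithmetic operations and
\[
\|\hat F-F\|_{\max}=O\Bigg(\sqrt{\frac{\log n}{pn^{d-1}}}\Bigg).
\]
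In particular, time nearly linear in $|\Omega|$ suffices when $\gamma>\min(\alpha_d^*,2^{3-d})$.
\end{theorem}

\subsection{Sharpness of the threshold}

The first converse shows that no other choice of diagrams of the same width, and no other weighting, does better. It places no limit on the size of the diagrams.

\begin{theorem}\label{thm:converse}
Consider the sign model and distinct $u,v\in V_1$. Let $\cC$ be a class of diagrams in mode $1$ with $c_k$ members of size $k$. Let $\Phi$ be a linear combination of the weights of placements of members of $\cC$ with source $u$ and sink $v$. Suppose that the coefficients are either all deterministic reals, or all nonnegative functions of $\Omega$. Then
\[
\big(\E[\Phi\,x_ux_v]\big)^2\le\E[\Phi^2]\cdot\frac1n\sum_{k\ge1}c_k\Big(\frac{\gamma}{(1-p)^2}\Big)^k .
\]
Thus the squared correlation is $O(1/n)$ for diagrams of width at most $w$ when $\gamma<1/g_{d,w}$. For $d=3$ this applies to all melonic diagrams when $\gamma<4/27$.
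\end{theorem}

For the paths of the flattened graph $c_k=1$, and the bound gives the threshold $\gamma=1$.

The second converse does not refer to diagrams or weights. The \emph{similarity closure} of $\Omega$ is the finest equivalence relation on coordinates such that two observed entries that are equivalent in all modes but one are also equivalent in that mode. It contains every pair that can be related by any number of rounds of feedback and chaining.

\begin{theorem}\label{thm:closure}
If $\alpha<\alpha_d^*$, two given distinct coordinates are equivalent in the similarity closure with probability $O(1/n)$. If $\alpha>\alpha_d^*$, then w.h.p.\ each mode is a single equivalence class.
\end{theorem}

\subsection{Discussion of Assumptions}

The converses concern similarity based methods, and they are not lower bounds for all algorithms. For instance, the noiseless sign model is solved by Gaussian elimination from far fewer entries. What singles out $4/27$ is that a set $A$ of entries of a diagram has about $n^{|\partial A|/2}$ copies. By Proposition~\ref{prop:count}(b), the melonic diagrams are thus exactly those that can be listed by joining tables no larger than the input.

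The results are asymptotic, and the power of $\log n$ in the running time grows as $\gamma$ approaches the threshold. The constants are those of the asymmetric model. Symmetric tensors admit further patterns, which we have not counted. We know $g_{d,w}$ exactly only for $d=w=3$.

\section{Proof}

We first make the four samples independent. Draw four independent data sets with rates $p_1,\dots,p_4$ and the same $\theta$. By the definition of $p_a$, conditioning them to have disjoint supports gives exactly the law produced by Step 1. The supports are disjoint with probability $(1-O(p^2))^{n^d}$, which is bounded away from zero. So it suffices to prove statements that hold w.h.p.\ for independent samples, and we do so from now on. We also use that $Q_i^TQ_i/n=I+o(1)$ w.h.p.

Put $\beta=p_1^2n^d$, which tends to $(1-3\delta)^2\alpha$, and define
\[
\mu_j=N(\beta\lambda_j^2)^k,\qquad\nu=N(\beta\rho^2)^k\log n.
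\]
These quantities and their inverses are $n^{o(1)}$. The ratio $\mu_r^2\log n/\nu=N(\beta\lambda_r^4/\rho^2)^k$ grows exponentially in $h$ by the choice of $k_0$. Hence, for $C_0$ large,
\begin{equation}\label{eq:snr}
\mu_r\ge\sqrt\nu\,\log n.
\end{equation}
The following lemma is proved in Section~\ref{sec:sim}.

\begin{lemma}\label{lem:sim}
W.h.p.\ the following hold for every mode $i$.
\begin{itemize}
\item[(a)] $\|S_i\|_F^2\le n\nu$.
\item[(b)] $A_i:=Q_i^T\tS_iQ_i/n$ satisfies $\|A_i-\diag(\mu_j)\|_{\max}=O(\sqrt\nu)$.
\item[(c)] $S_i$ has at most $n\plog n$ nonzero entries, and is computed in $n^{w/2}\plog n$ operations.
\end{itemize}
\end{lemma}

\subsection{Analyzing the fresh round}

Condition on $\theta$ and $M^1$, and assume the conclusions above.

\begin{lemma}\label{lem:spectral}
The conditional mean $\bar T_i$ of $T_i$ has rank $r$ and the same column space as $Q_i$. W.h.p.\ $\|T_i-\bar T_i\|=O(\sigma_r(\bar T_i)/\log n)$.
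\end{lemma}

\begin{proof}
Take $i=1$. Write $X=M^2_{(1)}$, $X'=M^3_{(1)}$, $W=\tS_2\otimes\dots\otimes\tS_d$ and $\omega=\nu^{(d-1)/2}$. Both $X$ and $X'$ have mean $\bar X=p_2F_{(1)}$, and $\|\bar X\|\le p_2n^{d/2}=O(1)$.

\emph{Signal.} With $\circ$ the entrywise product,
\[
\bar T_1=\bar XW\bar X^T=p_2^2n^{d-1}\,Q_1\Lambda(A_2\circ\dots\circ A_d)\Lambda Q_1^T.
\]
By Lemma~\ref{lem:sim}(b) and \eqref{eq:snr}, the diagonal entries of $A_2\circ\dots\circ A_d$ are at least $(\mu_r/2)^{d-1}$, and the others are $O(\omega)$. So $\sigma_r(\bar T_1)$ is at least a constant multiple of $\mu_r^{d-1}\ge\omega\log^2n$. It remains to show that $\|T_1-\bar T_1\|=O(\omega\log n)$.

\emph{Noise.} By Step 3 and Lemma~\ref{lem:sim}(a), each row and column of $W$ has at most $n^{1/10}$ nonzero entries, and
\[
\|W\|_{\max}\le\omega,\qquad\|W\|\le n^{1/10}\omega,\qquad\|W\|_F\le n^{(d-1)/2}\omega.
\]
Let $Z$ be a fixed matrix with $n^{d-1}$ columns $z_a$ and at most $n^{d-1}$ rows. Then $(X-\bar X)Z^T$ is a sum of independent terms $\xi_{ua}\mathbf e_uz_a^T$, where $\mathbf e_u$ is a standard basis vector, $\E\xi_{ua}=0$, $|\xi_{ua}|\le2$ and $\E\xi_{ua}^2\le p_2$. The two variance parameters are at most $p_2\|Z\|_F^2$ and $p_2n\|Z\|^2$. By Lemma~\ref{lem:bern}, w.h.p.
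\begin{equation}\label{eq:bern}
\|(X-\bar X)Z^T\|=O\Big(\sqrt{p_2\log n}\,\max(\|Z\|_F,\sqrt n\|Z\|)+\max_a\|z_a\|\log n\Big).
\end{equation}
The same holds for $X'$. If $Z$ has $n$ rows, then $\|Z\|_F\le\sqrt n\|Z\|$. Now let $Z_1=X'W^T$ and $Z_2=\bar XW$, so that
\[
T_1-\bar T_1=(X-\bar X)Z_1^T+\big((X'-\bar X)Z_2^T\big)^T.
\]

Applying \eqref{eq:bern} to $X'$ with $Z=W$, and adding $\|\bar XW^T\|=O(n^{1/10}\omega)$, gives $\|Z_1\|=O(n^{(d-2)/4}\omega\sqrt{\log n})$. Each column of $Z_1$ depends on at most $n^{1.1}$ entries of $X'$. The probability that eight of them are observed, for some column, is at most $n^{d-1}(n^{1.1}p_2)^8=O(n^{7.8-3d})=o(1)$. So w.h.p.\ all columns of $Z_1$ have norm at most $7\omega$. Since $X$ is independent of $Z_1$ and $\sqrt{p_2n}=O(n^{(2-d)/4})$, \eqref{eq:bern} bounds the first term by $O(\omega\log n)$.

Finally $\|Z_2\|=O(n^{1/10}\omega)$, and the columns of $Z_2$ have norm at most $\sqrt n\,p_2n^{1/10}\omega\le\omega$. So \eqref{eq:bern} bounds the second term by $O(\omega\log n)$ as well.
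\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:general}}

By Proposition~\ref{prop:count}, it suffices to prove the first assertion of Theorem~\ref{thm:general}.

\medskip\noindent\emph{The subspaces.}
Let $\Pi$ project onto the top $r$ left singular vectors of $T_i$. We have $\sigma_{r+1}(T_i)\le\|T_i-\bar T_i\|$, and so $\|(I-\Pi)\bar T_i\|\le2\|T_i-\bar T_i\|$. By Lemma~\ref{lem:spectral}, the principal angles between the range of $\Pi$ and the column space of $Q_i$ are $o(1)$. Also $\sigma_{r+1}(T_i)/\sigma_r(T_i)=o(1)$, so subspace iteration finds the range of $\Pi$ up to angle $o(1)$ w.h.p. Thus $\sigma_{\min}(U_i^TQ_i/\sqrt n)=1-o(1)$.

The squared norms of the rows of $\sqrt n\,U_i$ sum to $rn$. So the rows removed in Step 4 have total norm at most $rn/(4r^{3/2}B)$. Rows of $Q_i$ have norm at most $\sqrt rB$, so the removal changes $U_i^TQ_i/\sqrt n$ by at most $1/4$ in norm. Hence $P_i=G_i^TQ_i/n$ has $\sigma_{\min}(P_i)\ge1/2$ and $\|P_i\|=O(1)$.

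\medskip\noindent\emph{The final average.}
The matrices $G_i$ now serve as weak side information, in the spirit of \cite{YX}. Write $F_{(i)}=Q_iK(\bigotimes_{l\ne i}Q_l)^T$, where $K$ is the $r\times r^{d-1}$ flattening of the diagonal core. Given $\theta$ and the first three samples, $Y_i$ has mean $Q_iL_i$, where $L_i=K(\bigotimes_{l\ne i}P_l)^T$ and $\sigma_r(L_i)\ge2^{1-d}\lambda_r$.

Each entry of $Y_i$ is a sum of independent terms of size $O(1/(pn^{d-1}))$, with total variance of the same order. Let $\epsilon=\sqrt{\log n/(pn^{d-1})}$. Bernstein's inequality and a union bound give $\|Y_i-Q_iL_i\|_{\max}=O(\epsilon)$ w.h.p. Hence $G_i^TY_i/n=P_iL_i+O(\epsilon)$. The matrix $P_iL_i$ has full row rank with singular values bounded below, so the pseudoinverse in Step 5 is $L_i^+P_i^{-1}+O(\epsilon)$. Therefore $\|R_i-Q_iP_i^{-1}\|_{\max}=O(\epsilon)$. All rows involved are bounded, and
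\[
Q_1L_1\Big(\bigotimes_{l\ge2}Q_lP_l^{-1}\Big)^T=Q_1K\Big(\bigotimes_{l\ge2}Q_l\Big)^T=F_{(1)}.
\]
It follows that $\|\hat F-F\|_{\max}=O(\epsilon)$.

\medskip\noindent\emph{Running time.}
To form $T_1$, take each observation of $M^2$, run through the nonzero entries in the corresponding row of $W$, and look up these columns in the sorted list for $M^3$. By Lemma~\ref{lem:sim}(c), $W$ has at most $n^{d-1}\plog n$ nonzero entries. So the expected cost is $p_2n\cdot n^{d-1}\plog n=n^{d/2}\plog n$. Steps 1, 3 and 5 and the subspace iteration cost no more, and Step 2 is covered by Lemma~\ref{lem:sim}(c). Markov's inequality completes the proof.\qed

\section{Proving the similarities are informative}\label{sec:sim}

We prove Lemma~\ref{lem:sim} for one mode, and drop the subscript $i$.

\subsection{Overlapping copies}

For a pattern $H$ with $a$ coordinates and $b$ entries, define
\begin{equation}\label{eq:phi}
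\phi(H)=a-\frac{db}2=\sum_{x}\Big(1-\frac{\deg_H(x)}2\Big).
\end{equation}
The expected number of copies of $H$ in $M^1$ is at most $n^ap_1^b=\beta^{b/2}n^{\phi(H)}$. Every diagram has $\phi=1$.

\begin{lemma}\label{lem:overlap}
Let $H$ consist of the coordinates and entries common to the images of two placements of diagrams of positive size. If $H$ is nonempty, then $\phi(H)\ge1$. If the placements are different but have the same source and the same sink, then $\phi(H)\ge3/2$.
\end{lemma}

\begin{proof}
Degrees in $H$ are at most two, so each term of \eqref{eq:phi} is $0$, $1/2$ or $1$. If $H$ has no entries, any coordinate contributes $1$. Otherwise its entry set has at least two boundary coordinates by \eqref{eq:parity}, and each contributes $1/2$.

Suppose that the source and sink are shared and that $\phi(H)=1$. Then these two coordinates have degree one in $H$, and all others have degree two. So $H$ contains every entry of either image that touches it. By connectedness both images equal $H$. The diagrams are then isomorphic, and since they have no automorphisms, the placements coincide.
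\end{proof}

Two placements of members of $\cD$ can overlap in at most $N^2(dk+2)^{dk+1}=n^{o(1)}$ ways, and their union has $\phi=2-\phi(H)$. Counting ordered pairs, Lemma~\ref{lem:overlap} gives
\begin{align}
\E\,\#\{\text{pairs of copies with a common coordinate}\}&\le n^{1+o(1)},\label{eq:meet}\\
\E\,\#\{\text{pairs of different copies with the same source and sink}\}&\le n^{1/2+o(1)}.\label{eq:same}
\end{align}

\subsection{The Frobenius norm}

\begin{lemma}\label{lem:density}
For every diagram of size $k\ge1$, we have $\int\prod_es(\theta_e)\,d\theta\le\rho^{2k}$.
\end{lemma}

\begin{proof}
Identify the source with the sink, so that all degrees are two, and call two entries adjacent if they share a coordinate. This graph is connected and has no cut vertex. Indeed, after an entry $e$ is deleted, the boundary of any remaining component is a nonempty subset of $e$. By the parity count in \eqref{eq:parity} it is all of $e$, so there is only one component.

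If $ab$ is an edge of a connected graph without a cut vertex, the vertices can be ordered from $a$ to $b$ so that every other vertex has an earlier and a later neighbor \cite{LEC}. Order the entries in this way, from the one containing the source to the one containing the sink, and undo the identification. Call a coordinate of an entry incoming if it is the source or lies in an earlier entry, and outgoing otherwise. Every entry has coordinates of both kinds. Integrating in this order writes the integral as $\langle1,O_{2k}\cdots O_11\rangle$. Here $O_t$ is the operator with kernel $s$ from the incoming to the outgoing variables of the $t$-th entry, tensored with an identity. Each has norm at most $\rho$.
\end{proof}

Expand $\|S\|_F^2$ as a sum over pairs of copies with the same source and sink. By Lemma~\ref{lem:density}, equal pairs contribute at most $Nn^{dk+1}p_1^{2k}\rho^{2k}=n\nu/\log n$ in expectation. Weights are at most one in absolute value, so the other pairs contribute at most $n^{1/2+o(1)}$ by \eqref{eq:same}. Markov's inequality gives Lemma~\ref{lem:sim}(a).

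\subsection{Concentration of the quadratic form}

The entry $(Q^TSQ)_{jl}$ is the sum, over placements, of the weight times $q_j(\theta_u)q_l(\theta_v)$, where $u$ and $v$ are the source and sink. To find the mean of one term, expand each factor $f(\theta_e)$ into its $r$ components. Orthonormality forces two entries with a common coordinate to use the same component. By connectedness all entries do, so the mean is $(p_1\lambda_j)^{2k}$ if $j=l$ and zero otherwise. Each diagram has $(1-O(k^2/n))n^{dk+1}$ placements. Hence $\E[Q^TSQ/n]$ is within $n^{-1+o(1)}$ of $\diag(\mu_j)$.

Terms from disjoint placements are uncorrelated. The covariance of any other two terms is at most $2B^4$ times the probability that both placements are copies. By \eqref{eq:meet}, the variance of $(Q^TSQ)_{jl}$ is at most $n^{1+o(1)}$. By Chebyshev's inequality, w.h.p.
\[
\|Q^TSQ/n-\diag(\mu_j)\|_{\max}\le n^{-1/3}\le\sqrt\nu.
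\]

It remains to account for Step 3. At most $n$ entries of $S$ exceed $\|S\|_F/\sqrt n$ in absolute value. A row or column with $t$ nonzero entries gives at least $t^2$ pairs counted in \eqref{eq:meet}. So the removed rows and columns contain at most $n^{1-1/(10d)+o(1)}$ nonzero entries in expectation, and at most $n$ w.h.p. By the Cauchy--Schwarz inequality and part (a),
\[
\sum_{u,v}|S(u,v)-\tS(u,v)|\le\sqrt{2n}\,\|S\|_F\le n\sqrt{2\nu}.
\]
Since $|q_j|\le B$, this proves Lemma~\ref{lem:sim}(b).

\subsection{Listing the copies}\label{sec:time}

The expected number of copies is at most $N\beta^kn\le n\plog n$, which bounds the number of nonzero entries of $S$. We list the copies by color coding \cite{AYZ}. Color the coordinates independently with $dk+1$ colors. A given copy is colorful, meaning that its coordinates have distinct colors, with probability at least $e^{-(dk+1)}$.

Follow a plan of width at most $w$ for each diagram of $\cD$. For each set $A$ of the plan, keep a table of the colorful copies of the pattern formed by $A$, grouped by their set of colors. This pattern has $\phi=|\partial A|/2$, so the table has expected size at most $e^{O(k)}n^{w/2}$.

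Suppose that the plan joins sets $A$ and $A'$ with $t$ common coordinates. For each pair of color sets with exactly $t$ common colors, sort the two groups by the images of the common coordinates and output all matching pairs. These are exactly the colorful copies of $A\cup A'$. There are at most $4^{dk+1}$ pairs of color sets, so the cost is the size of the input and output tables times $\plog n$.

Repeat with $\lceil3e^{dk+1}\log n\rceil$ colorings and remove duplicates. Each copy is missed with probability at most $n^{-3}$. As $k=O(\log\log n)$, Markov's inequality gives Lemma~\ref{lem:sim}(c).\qed

\section{Proving the threshold is sharp}

\subsection{Proof of Theorem \ref{thm:converse}}

Let $\zeta_e=M(e)x_{e_1}\cdots x_{e_d}$. These variables are independent, with mean $p\lambda$ and variance at least $p(1-p)$. For a placement $\psi$, let $E_\psi$ be the image of its entry set and $a_\psi$ its coefficient. All coordinates other than $u$ and $v$ have even degree, so
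\[
\Phi\,x_ux_v=\sum_\psi a_\psi\prod_{e\in E_\psi}\zeta_e.
\]

Suppose first that the coefficients are deterministic. We bound the second moment by an orthogonal expansion, as in \cite{SW}. By Lemma~\ref{lem:overlap}, $E_\psi\subseteq E_{\psi'}$ only if $\psi=\psi'$. So when the sum is expanded in the orthogonal products $\prod_{e\in E}(\zeta_e-p\lambda)$, the coefficient for $E=E_\psi$ is $a_\psi$. Therefore
\[
\E[\Phi^2]\ge\sum_\psi a_\psi^2\big(p(1-p)\big)^{|E_\psi|},\qquad
\E[\Phi\,x_ux_v]=\sum_\psi a_\psi(p\lambda)^{|E_\psi|}.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\big(\E[\Phi\,x_ux_v]\big)^2\le\E[\Phi^2]\sum_\psi\Big(\frac{p\lambda^2}{1-p}\Big)^{|E_\psi|}.
\end{equation}
Suppose next that the coefficients are nonnegative functions of $\Omega$. Given $\Omega$, all cross terms in the square have nonnegative mean. So $\E[\Phi^2]\ge\E\sum a_\psi^2$ and $\E[\Phi\,x_ux_v]=\E\sum a_\psi\lambda^{|E_\psi|}$, where both sums run over copies. Cauchy--Schwarz again gives \eqref{eq:cs}.

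A diagram of size $k$ has at most $n^{dk-1}$ placements with the given source and sink, and $|E_\psi|=2k$. Since $p^2n^d\lambda^4=\gamma$, the bound follows. The last assertions use $N_k\le g_{d,w}^k$.\qed

\subsection{Proof of Theorem \ref{thm:closure}}

\noindent\emph{Above the threshold.}
Give every observed entry the value $1$, so that $f\equiv1$ and $\gamma=\alpha$. By Proposition~\ref{prop:count}(a), we can run Steps 1 to 4 using only melonic diagrams, with $N_{k_0}$ replaced by their number. The proofs of Lemmas~\ref{lem:sim} and \ref{lem:spectral} are unchanged. By induction, the source and sink of a copy of a melonic diagram are equivalent. So $T_i(u,v)\ne0$ implies that $u$ and $v$ are equivalent.

By Lemma~\ref{lem:spectral}, $\|T_i-\sigma\mathbf1\mathbf1^T/n\|=o(\sigma)$ for some $\sigma>0$. For any union of classes $U\subseteq V_i$ we have $\mathbf1_U^TT_i\mathbf1_{V_i\setminus U}=0$, and so $|U|(n-|U|)=o(n^2)$. Hence each mode has a class of size at least $n/2$. With probability at least $1-dn\exp(-p_4(n/2)^{d-1})$, every coordinate lies in an observation of $M^4$ whose other coordinates are all in these large classes. Then any two coordinates of a mode are equivalent.

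\medskip\noindent\emph{Below the threshold.}
A derivation may reuse entries and coordinates, so it is not enough to count diagrams. We count witnesses, as in graph bootstrap percolation \cite{BBM}, and show that each reuse costs a power of $n$.

Compute the closure by a sequence of \emph{merges}. A merge is a pair of observed entries $e,e'$ that are currently inequivalent in one mode $i$ and equivalent in all the others. It adds the edge $e_ie_i'$ to a forest on the coordinates. Its \emph{demands} are the $d-1$ pairs $(e_l,e_l')$ with $l\ne i$. Each demand is joined in the forest by a path, possibly trivial, of earlier merges.

For equivalent $u,v$, regard $(u,v)$ as one more demand, the root. Let $\cM(u,v)$ be the smallest set of merges that contains the path of the root and the paths of all demands of its members. Suppose that it has $k\ge1$ elements. The \emph{witness} is the pattern formed by the entries of these merges, with $u$ and $v$ marked.

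\medskip\noindent\emph{The cost of a witness.}
The $k$ merges form a forest on the entries of the witness, because entries connected by merges are equivalent in all modes. Let this forest have $a\le k$ components. The merges also form a forest on the coordinates of the witness. Call its components classes, and let there be $b$ of them. The witness then has $k+a$ entries and $k+b$ coordinates.

Each component of entries meets exactly $d$ classes. The resulting incidence graph is connected, since every merge lies on the path of the root or of a demand of a later merge. Hence $a+b-1\le da$. Put
\[
j_1=k-a\ge0,\qquad j_2=(d-1)a+1-b\ge0,\qquad j=(d-1)j_1+j_2.
\]
The witness has $\phi=1-(d/2-1)j_1-j_2\le1-j/4$. As $\alpha<1$, its expected number of copies is at most
\begin{equation}\label{eq:cost}
\alpha^{k-j_1/2}n^{\phi}\le n\alpha^k\big(\alpha^{-1}n^{-1/4}\big)^j.
\end{equation}

\medskip\noindent\emph{The number of witnesses.}
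There are $(d-1)k+1=b+j$ demands, and each class is the union of the paths of the demands in it. Choose one primary demand in each class, with the root among those chosen. Order the demands of a class, starting from the primary one, so that each path meets the union of the earlier paths. Since the class is a tree, each later path adds at most two segments. So the merges are partitioned into the primary paths and at most $2j$ further segments.

Unfold the root path and each further segment into a melonic diagram, with one link for each merge. In a link, fill the position of a primary demand recursively with the diagram of its path. Leave the position of any other demand open, that is, keep its two coordinates apart with nothing between them. The recursion passes to earlier merges, so it ends, and it reaches each merge exactly once.

The result is described by $2j+1$ possibly empty $d$-ary trees with $k$ nodes in total, by their modes, and by the $j$ open positions. The generating function of $d$-ary trees is at most $2$ at $\alpha_d^*$ (see the Appendix). So there are at most $(2d)^{2j+1}(\alpha_d^*)^{-k}(dk)^j$ descriptions.

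The unfolded pattern has at most $dk+1+3j$ coordinates, and it maps onto the witness, which has $k+b=dk+1-j$. The witness is therefore determined by at most $4j$ identifications of pairs of coordinates, for which there are at most $(2dk)^{8j}$ choices. Altogether there are at most $C(\alpha_d^*)^{-k}(Ck)^{9j}$ witnesses with parameters $k$ and $j$, where $C$ depends only on $d$. Multiplying by \eqref{eq:cost} and summing over $j$, we obtain, uniformly for $k=O(\log n)$,
\begin{equation}\label{eq:wit}
\E\,\#\{(u,v):|\cM(u,v)|=k\}=O\big(n(\alpha/\alpha_d^*)^k\big).
\end{equation}

\medskip\noindent\emph{Large witnesses.}
We finish with the argument of Aizenman and Lebowitz \cite{AL}. Let $L=\lceil C_1\log n\rceil$, and suppose that some pair has $|\cM(u,v)|\ge L$. Choose such a pair with $|\cM(u,v)|$ smallest, and then with the shortest path. If the path has at least two edges, split it. Then $\cM(u,v)$ is the union of two such sets, each of size less than $L$. If the path is a single merge, then $\cM(u,v)$ consists of this merge and of the sets of its $d-1$ demands, each again of size less than $L$. In both cases $L\le|\cM(u,v)|\le dL$.

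By \eqref{eq:wit}, this event has probability $O(1/n)$ when $C_1$ is large. Summing \eqref{eq:wit} over $k<L$ then shows that the expected number of equivalent pairs is $O(n)$. The theorem follows by symmetry.\qed

\begin{thebibliography}{99}
\bibitem{SY} D.~Shah and C.~L. Yu, ``Robust max entrywise error bounds for tensor estimation from sparse observations via similarity based collaborative filtering,'' arXiv:1908.01241.
\bibitem{BM} B.~Barak and A.~Moitra, ``Noisy tensor completion via the sum-of-squares hierarchy,'' in \emph{COLT}, 2016.
\bibitem{JO} P.~Jain and S.~Oh, ``Provable tensor factorization with missing data,'' in \emph{NeurIPS}, 2014.
\bibitem{MS} A.~Montanari and N.~Sun, ``Spectral algorithms for tensor completion,'' \emph{Comm. Pure Appl. Math.}, 2018.
\bibitem{XYZ} D.~Xia, M.~Yuan, and C.-H. Zhang, ``Statistically optimal and computationally efficient low rank tensor completion from noisy entries,'' \emph{Ann. Statist.}, 2021.
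\bibitem{CLPC} C.~Cai, G.~Li, H.~V. Poor, and Y.~Chen, ``Nonconvex low-rank tensor completion from noisy data,'' in \emph{NeurIPS}, 2019.
\bibitem{LM} A.~Liu and A.~Moitra, ``Tensor completion made practical,'' in \emph{NeurIPS}, 2020.
\bibitem{SZ} L.~Stephan and Y.~Zhu, ``A non-backtracking method for long matrix and tensor completion,'' in \emph{COLT}, 2024.
\bibitem{LMSZ} H.~Luo, A.~Ma, L.~Stephan, and Y.~Zhu, ``Wedge sampling: Efficient tensor completion with nearly-linear sample complexity,'' arXiv:2602.05869, 2026.
\bibitem{WEM} A.~S. Wein, A.~El Alaoui, and C.~Moore, ``The Kikuchi hierarchy and tensor PCA,'' in \emph{FOCS}, 2019.
\bibitem{KX} P.~K. Kothari and J.~Xu, ``Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices,'' arXiv preprint, 2025.
\bibitem{Li} Z.~Li, ``A smooth computational transition in tensor PCA,'' arXiv preprint, 2025.
\bibitem{JW} G.~Jeh and J.~Widom, ``SimRank: A measure of structural-context similarity,'' in \emph{KDD}, 2002.
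\bibitem{BGRR} V.~Bonzom, R.~Gurau, A.~Riello, and V.~Rivasseau, ``Critical behavior of colored tensor models in the large $N$ limit,'' \emph{Nuclear Phys. B}, 2011.
\bibitem{OTR} M.~Ouerfelli, M.~Tamaazousti, and V.~Rivasseau, ``Random tensor theory for tensor decomposition,'' in \emph{AAAI}, 2022.
\bibitem{KMW} D.~Kunisky, C.~Moore, and A.~S. Wein, ``Tensor cumulants for statistical inference on invariant distributions,'' in \emph{FOCS}, 2024.
\bibitem{HS} S.~B. Hopkins and D.~Steurer, ``Efficient Bayesian estimation from few samples: Community detection and related problems,'' in \emph{FOCS}, 2017.
\bibitem{MWXY} C.~Mao, Y.~Wu, J.~Xu, and S.~H. Yu, ``Testing network correlation efficiently via counting trees,'' \emph{Ann. Statist.}, 2024.
\bibitem{ALS} S.~Antoniuk, T.~{\L}uczak, and J.~\'Swi\c{a}tkowski, ``Collapse of random triangular groups: A closer look,'' arXiv:1304.3583.
\bibitem{KPS} D.~Kor\'andi, Y.~Peled, and B.~Sudakov, ``A random triadic process,'' arXiv:1503.05072.
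\bibitem{ST} P.~D. Seymour and R.~Thomas, ``Call routing and the ratcatcher,'' \emph{Combinatorica}, 1994.
\bibitem{YX} C.~L. Yu and X.~Xi, ``Tensor completion with nearly linear samples given weak side information,'' arXiv:2007.00736.
\bibitem{LEC} A.~Lempel, S.~Even, and I.~Cederbaum, ``An algorithm for planarity testing of graphs,'' in \emph{Theory of Graphs}, 1967.
\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick, ``Color-coding,'' \emph{J. ACM}, 1995.
\bibitem{SW} T.~Schramm and A.~S. Wein, ``Computational barriers to estimation from low-degree polynomials,'' \emph{Ann. Statist.}, 2022.
\bibitem{BBM} J.~Balogh, B.~Bollob\'as, and R.~Morris, ``Graph bootstrap percolation,'' \emph{Random Structures Algorithms}, 2012.
\bibitem{AL} M.~Aizenman and J.~L. Lebowitz, ``Metastability effects in bootstrap percolation,'' \emph{J. Phys. A}, 1988.
\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
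\end{thebibliography}

\appendix
\section{Useful Lemmas and Omitted Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
(a) To assemble a link, start from $e$, attach the inner diagrams one at a time, and then attach $e'$. The boundary has size $d$ until the last step, when it drops to $2$. Concatenation keeps it at $2$. By induction the width is $d$.

No inner coordinate of a link separates its source from its sink, since $e$ and $e'$ are joined by $d-1\ge2$ disjoint routes. So the first link of a melonic diagram ends at the first separating coordinate, or at the sink if there is none. This determines $e$, $e'$, the $d-1$ inner diagrams and the remainder, which gives the bijection with $d$-ary trees. Their generating function satisfies $\chi=1+z\chi^d$, as in \eqref{eq:fixed}. Its coefficients are the Fuss--Catalan numbers $\frac1{(d-1)k+1}\binom{dk}k$, its radius of convergence is $\alpha_d^*$, and $\chi(\alpha_d^*)=d/(d-1)$.

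(b) Take a plan of width $3$. By \eqref{eq:parity}, a set of odd size in the plan has one boundary coordinate in each mode, and a set of even size has exactly two, in the same mode. We claim that each even set is a melonic diagram, and that each odd set is a single entry with a melonic diagram, possibly of size $0$, attached to each of its three coordinates. Note that melonic diagrams are closed under concatenation and reversal.

The claim holds for single entries. The boundary of a disjoint union is the symmetric difference of the boundaries, which leaves three cases. Two even sets share one coordinate, and are concatenated. An even set and an odd set share one coordinate, and an attached diagram is extended. Two odd sets share two coordinates, and form a link with a melonic diagram at each end. This proves the claim, and the whole diagram is an even set.

(c) The bound $1/\alpha_d^*$ follows from (a). There are at least $2^{d-3}$ sets $I\subseteq\{1,\dots,d-1\}$ with $1\in I$ and $|I|\le d/2$. Given a sequence $I_1,\dots,I_k$ of them, start from one entry whose coordinate of mode $d$ is the source, and call its other coordinates open. At step $t$, add two entries that share new coordinates in the modes outside $I_t$. In the modes of $I_t$, the first uses the open coordinates, and the second gets new coordinates, which become open in their place. Finish with an entry made of the open coordinates and the sink. Each added pair has boundary $2|I_t|\le d$, so the diagram has width $d$. The sequence is recovered by following modes $1$ and $d$ alternately from the first entry. Hence $N_{k+1}\ge2^{(d-3)k}$.

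Finally, put $2k$ entries in a row, let consecutive entries share coordinates of modes $2$ and $1$ alternately, and pair the entries arbitrarily in each other mode. This gives at least $(2k-1)!!$ diagrams of size $k$, all of width at most $dk+1$. So $g_{d,w}\to\infty$.
\end{proof}

\begin{lemma}[Matrix Bernstein inequality {\cite[Theorem 1.6]{Tropp}}]\label{lem:bern}
Let $Z_t$ be finitely many independent mean zero $a\times b$ random matrices with $\|Z_t\|\le R$, and let $\sigma^2=\max\big(\|\sum_t\E Z_tZ_t^T\|,\|\sum_t\E Z_t^TZ_t\|\big)$. Then for all $x\ge0$,
\[
\mathbb P\Big(\Big\|\sum_tZ_t\Big\|\ge x\Big)\le(a+b)\exp\Big(-\frac{x^2/2}{\sigma^2+Rx/3}\Big).
\]
\end{lemma}

\end{document}
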